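\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Exact limits of delayed feedback control]{On the exact limits of delayed feedback control of cycles in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which $T$-cycles of a $C^1$ map $f:\R\to\R$ can be made exponentially stable by a delayed feedback of prescribed depth $N\ge2$,
$$x(k+1)=f(x(k))+U_k\bigl(x(k),x(k-T),\ldots,x(k-(N-1)T)\bigr),$$
where the $U_k=U_{k+T}$ are arbitrary $C^1$ functions vanishing on the diagonal. Such a control exists if and only if the multiplier of the cycle lies in an explicit interval $(-M(N,T),1)$. The answer depends on the parity of $N$. For odd $N$ we have $M=2^{(N-1)T+1}-1$, while for even $N$ the bound is given by an incomplete beta polynomial. In particular $M(2,T)=(1+2/T)^T<e^2$, and for $N=2,3,4,5$ the limit of $M^{1/T}$ as $T\to\infty$ is $1,4,5,16$. We deduce that the constant coefficient control of Dmitrishin, Hagelstein, Khamitova, and Stokolos attains the whole interval exactly when $T=1$ or $N=2$. We also find, for every period, the sharp bound on the multiplier for the classical constant gain control of scalar maps.
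\end{abstract}

\maketitle

\section{Introduction}

Since the work of Ott, Grebogi, and Yorke \cite{ogy}, it has been understood that small corrections can make the unstable cycles of a chaotic system attracting. Pyragas \cite{pyragas} proposed to compute the correction from the past of the trajectory, so that the cycle need not be located in advance. This delayed feedback control (DFC) has limits. Ushio \cite{ushio} found that it can stabilize a fixed point of a scalar map only when the multiplier lies in $(-3,1)$.

Let $f:\R\to\R$ be continuously differentiable, with a cycle $\{x_0^*,\ldots,x_{T-1}^*\}$ of least period $T$. Write $\mu_i=f'(x_i^*)$, and call $\mu=\mu_0\cdots\mu_{T-1}$ the multiplier. For the system $x(k+1)=f(x(k))+u(k)$, Morg\"ul \cite{morgul} computed the characteristic polynomial of the Pyragas control
\begin{equation}\label{pyr}
u(k)=K\bigl(x(k)-x(k-T)\bigr).
\end{equation}
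Dmitrishin, Hagelstein, Khamitova, and Stokolos \cite{dhks} did the same for
\begin{equation}\label{mix}
u(k)=\sum_{j=1}^N a_jf\bigl(x(k-(j-1)T)\bigr)-f(x(k)),\qquad \sum_{j=1}^Na_j=1,
\end{equation}
and asked how small the depth $N$ may be for given $T$ and $\mu$.

We ask how far \eqref{mix} can be improved by making a different use of the same measurements. By a \emph{DFC of depth $N$} we mean any control
\begin{equation}\label{gen}
u(k)=U_k\bigl(x(k),x(k-T),\ldots,x(k-(N-1)T)\bigr),
\end{equation}
where $U_k\in C^1(\R^N)$, $U_{k+T}=U_k$, and $U_k(x,\ldots,x)=0$ for all $x$. The last condition says that the control vanishes on every $T$-periodic signal. This class contains \eqref{pyr} and \eqref{mix}, their combinations, and their versions with state dependent or $T$-periodic gains. As in \cite{dhks,morgul}, a control \emph{stabilizes} the cycle if the Jacobian of the time $T$ map at the solution $x(k)=x^*_{k\bmod T}$ has all its eigenvalues in the open unit disc $\D$. This is local exponential stability.

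Our main result is that, for all $N\ge2$ and $T\ge1$, some DFC of depth $N$ stabilizes the cycle if and only if
$$-M(N,T)<\mu<1 .$$
For odd $N$,
\begin{equation}\label{Modd}
M(N,T)=2^{(N-1)T+1}-1 .
\end{equation}
For even $N$,
\begin{equation}\label{Meven}
M(N,T)=\frac{\int_0^1(1+t)^{(N-2)T+1}(\xi+t)^{T-1}\,dt}{\int_0^1(1-t)^{(N-2)T+1}(\xi-t)^{T-1}\,dt},
\end{equation}
where $\xi$ is the unique positive zero of
\begin{equation}\label{g}
g(s)=\int_0^s(s-t)^{T-1}(1-t)^{(N-2)T+1}\,dt .
\end{equation}
The whole interval is attained by \eqref{mix} once the $a_j$ are allowed to vary with period $T$, and choosing them requires knowledge of $T$ and $\mu$ only.

For $N=2$ formula \eqref{Meven} gives $(1+2/T)^T$. Thus no DFC of depth two, however nonlinear, stabilizes a cycle of any period with $\mu\le-e^2$. Depth three reaches $2\cdot4^T-1$. Depth four reaches only $(5+o(1))^T$, although the degree of the characteristic polynomial would permit $2\cdot 8^T-1$.

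We now describe the closest earlier work. The case $T=1$, where the condition reads $0<1-\mu<2^N$, is due to Tian and Zhu \cite{tz}; see also \cite{dks}. For general $T$, the same appeal to Vieta's formulas gives the necessary condition $0<1-\mu<2^{(N-1)T+1}$. Showing that this is sufficient for odd $N$ is easy, and the substance of this paper is the even case. Hansen and Gonz\'alez \cite{hg} studied \eqref{pyr} with $T$-periodic gains. They obtained the case $N=2$ of the polynomial in Lemma \ref{char} below, reached $-3<\mu<1$ with one nonzero gain, and went further in an example by numerical search, leaving the attainable range undetermined. The constant $e^2$ is familiar for flows, where Just et al.\ \cite{just} derived it from an approximate characteristic equation. The control \eqref{mix} with $N=2$ goes back to Vieira and Lichtenberg \cite{vl}. Constant coefficients that serve a whole interval of multipliers are optimized for $T=1,2$ in \cite{dhkks} and proposed for all $T$ in \cite{dst}, and the value $(1+2/T)^T$ occurs in that family at $N=2$. These optimizations do not compare \eqref{mix} with arbitrary controls. Finally, the restriction $U_{k+T}=U_k$ matters, since feedback oscillating with a longer period can evade limitations of this kind \cite{ss}.

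In the next section we reduce the question to an extremal problem for polynomials, which is solved in Section 3. Section 4 contains the stabilization theorem and its consequences, and Section 5 treats \eqref{pyr}.

\section{Derivation of the polynomial associated to a general control}

Throughout, $n=(N-1)T+1$, and zeros are counted with multiplicity unless we call them distinct. Let $\mathcal Q$ be the set of products of $T$ real polynomials, each of degree at most $N-1$.

The linearization of the system under \eqref{gen} along the cycle has the form
\begin{equation}\label{lin}
y(k+1)=\sum_{j=0}^{N-1}c_{k,j}\,y(k-jT),\qquad c_{k+T,j}=c_{k,j}.
\end{equation}
Put $q_k(z)=\sum_jc_{k,j}z^j$. Since $U_k$ vanishes on the diagonal, its partial derivatives there have sum zero. Hence $q_i(1)=\mu_i$.

\begin{lem}\label{char}
The nonzero eigenvalues of the Jacobian of the time $T$ map are the reciprocals of the zeros of
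$$P(z)=1-z\,q_0(z)\cdots q_{T-1}(z).$$
In particular $P=1+zQ$ with $Q\in\mathcal Q$ and $P(1)=1-\mu$, and the control stabilizes the cycle if and only if $P$ has no zero in $\overline\D$.

Conversely, if $\mu\ne0$, every $P=1+zQ$ with $Q\in\mathcal Q$ and $P(1)=1-\mu$ arises from \eqref{mix} with $T$-periodic coefficients. It also arises from \eqref{mix} with coefficients that are polynomials in $x(k)$.
\end{lem}

\begin{proof}
A number $\lambda=1/z$ is an eigenvalue exactly when \eqref{lin} has a nonzero complex solution with $y(k+T)=\lambda y(k)$ for all $k$. For sequences with this property, \eqref{lin} reads $y(k+1)=q_k(z)y(k)$. A nonzero solution therefore exists exactly when $\lambda=q_0(z)\cdots q_{T-1}(z)$.

For the converse, $Q(1)=-\mu\neq0$, so we may write $Q=-\mu\,\alpha_0\cdots\alpha_{T-1}$, where $\alpha_i(z)=\sum_{j=1}^Na_{i,j}z^{j-1}$ is real and $\alpha_i(1)=1$. Use the coefficients $a_{i,j}$ in \eqref{mix} at the times $k\equiv i\pmod T$. Then $q_i=\mu_i\alpha_i$, as required. Alternatively, use $a_j(x(k))$, where $a_j$ is the polynomial of degree less than $T$ with $a_j(x_i^*)=a_{i,j}$. Then $\sum_ja_j\equiv1$, so the terms containing $a_j'$ cancel and the linearization is the same.
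\end{proof}

The parity of $N$ enters through $\mathcal Q$. Let $Q\not\equiv0$ be real and of degree at most $n-1$. Each of the $T$ factors has room for $\lfloor (N-1)/2\rfloor$ irreducible quadratics, and linear factors can fill whatever room remains. So for odd $N$ we always have $Q\in\mathcal Q$. For even $N$ we set
$$h=(N-2)T/2,\qquad\text{so that } n=2h+T+1,$$
and then
\begin{equation}\label{real}
Q\in\mathcal Q\iff Q\text{ has at most $2h$ nonreal zeros.}
\end{equation}

Let $\mathcal K$ be the set of polynomials $P=1+zQ$, with $Q\in\mathcal Q$, that have no zero in the open disc $\D$. Each of them can be written as
\begin{equation}\label{vieta}
P(z)=\prod_{j=1}^n(1-\lambda_jz),\qquad|\lambda_j|\le1,
\end{equation}
so $\mathcal K$ is bounded. It is closed by Hurwitz's theorem and the above description of $\mathcal Q$. Hence $P(1)$ attains a maximum on $\mathcal K$. We call any maximizer \emph{extremal}.

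\section{Solution of the extremal problem}

For odd $N$ we set $P_*(z)=(1+z)^n$. By \eqref{vieta} this is the only extremal polynomial. In the three lemmas of this section $N$ is even.

We first check the definition of $\xi$. Suppose a polynomial is positive on $(0,c)$ and negative on $(c,\infty)$. Then its primitive vanishing at $0$ has the same property with a larger $c$. Now $g^{(T)}(s)=(T-1)!\,(1-s)^{2h+1}$, and the lower derivatives of $g$ vanish at $0$. So there is a number $\xi>1$ with
\begin{equation}\label{sign}
g>0\text{ on }(0,\xi),\qquad g<0\text{ on }(\xi,\infty).
\end{equation}
For even $N$ we define
$$P_*(z)=\frac{\int_{-1}^z(1+t)^{2h+1}(\xi+t)^{T-1}\,dt}{\int_{-1}^0(1+t)^{2h+1}(\xi+t)^{T-1}\,dt}.$$
Up to an affine change of variable this is the classical incomplete beta polynomial, also known from maximally flat filters \cite{herrmann}. For either parity,
$$P_*(-1)=0,\qquad P_*(0)=1,\qquad P_*(1)=1+M(N,T)>1 .$$

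\begin{lem}\label{member}
$P_*\in\mathcal K$.
\end{lem}

\begin{proof}
The equation $g(\xi)=0$ says that $P_*(-\xi)=1$. So $P_*-1$ has degree $n$ and a zero of order $T$ at $-\xi$. By \eqref{real}, $(P_*-1)/z\in\mathcal Q$.

Put $w=(z+\xi)/(\xi-1)$, so that $|w|>1$ on $\D$. We have $P_*=(1-w)^{2h+2}H(w)$ with $\deg H=T-1$, and $P_*=1+O(w^T)$ as $w\to0$. Thus $H$ is a Taylor polynomial of $(1-w)^{-2h-2}$, and its coefficients are positive and increasing. By the Enestr\"om--Kakeya theorem, such a polynomial has no zeros in $|w|>1$.
\end{proof}

The next lemma locates the critical points of an extremal polynomial. Its proof is a finite dimensional analogue of Schiffer's interior variation (see \cite{duren}). A critical point in the wrong place lets us push all the zeros of $P$ off the unit circle at once.

\begin{lem}\label{structure}
Let $P$ be extremal. Then there are $b\in(0,1)$ and $\gamma_1,\ldots,\gamma_h\in(-1,1]$ such that $P(-1/b)=1$ and
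\begin{equation}\label{form}
P'(z)=P'(0)\,(1+bz)^{T-1}(1+z)\prod_{i=1}^h(1+2\gamma_iz+z^2).
\end{equation}
\end{lem}

\begin{proof}
Write $P=1+zQ$. By Lemma \ref{member}, $Q(1)>0$. Let $d=\min(\deg Q+1,\,n-1)$. We consider real polynomials $\widetilde Q$ of degree at most $d$ near $Q$, put $\widetilde P=1+z\widetilde Q$, and impose three requirements.
\begin{enumerate}
\item[(a)] $\widetilde Q(1)=Q(1)$.
\item[(b)] For each zero $\zeta\in\partial\D$ of $P$, of order $m$, the polynomial $\widetilde P$ has a zero of order $m$ near $\zeta$.
\item[(c)] For each real zero $\omega$ of $Q$, of order $l$, the polynomial $\widetilde Q$ has a real zero of order $l$ near $\omega$.
\end{enumerate}
Such a $\widetilde Q$ has at least as many real zeros as $Q$, and its degree is at most $\deg Q+1$. As nonreal zeros come in pairs, it has no more of them than $Q$ does. So $\widetilde Q\in\mathcal Q$.

We claim that (a)--(c) define a smooth manifold near $Q$. In (b), let $\widetilde\zeta$ be the simple zero of $\widetilde P^{(m-1)}$ near $\zeta$, which depends smoothly on $\widetilde Q$. The requirement is that $\widetilde P^{(j)}(\widetilde\zeta)=0$ for $0\le j\le m-2$. Since $P^{(j+1)}(\zeta)=0$ for these $j$, the derivative of the left side in a direction $W$ is $(zW)^{(j)}(\zeta)$. We treat (c) in the same way. The linearized requirements are therefore
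\begin{equation}\label{tangent}
W(1)=0,\qquad \operatorname{ord}_\zeta W\ge m-1,\qquad \operatorname{ord}_\omega W\ge l-1 .
\end{equation}
The points $1,\zeta,\omega$ are all distinct, and the conditions are symmetric under conjugation. Since $P'$ vanishes at each $\zeta$ and $\omega$ to at least the indicated order, the number of real conditions is at most $1+\deg P'\le d+1$. By Hermite interpolation they are independent. The implicit function theorem proves the claim. It also shows that each real $W$ of degree at most $d$ satisfying \eqref{tangent} is tangent to a smooth curve $Q_\epsilon$ on the manifold with $Q_0=Q$.

We deduce the following.
\begin{quote}
$(*)$ There is no real rational function $v$, finite and with $\Re v>0$ on $\partial\D\setminus\{1\}$, such that $W=-vP'$ is a polynomial of degree at most $d$ satisfying \eqref{tangent}.
\end{quote}
Indeed, along the corresponding curve the zero $\zeta$ has initial velocity
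$$-\frac{(zW)^{(m-1)}(\zeta)}{P^{(m)}(\zeta)}=\zeta v(\zeta),$$
so it leaves $\overline\D$, with its full multiplicity. By Rouch\'e's theorem on a slightly larger disc, $1+zQ_\epsilon$ has no zeros in $\overline\D$ for small $\epsilon>0$. Then $1+rzQ_\epsilon\in\mathcal K$ for some $r>1$. Its value at $1$ is $1+rQ(1)>P(1)$, a contradiction.

Taking $v=1-z$ in $(*)$ shows that $\deg Q=n-1$. Taking $v=1$ shows that $P'(1)\ne0$. Next let $\eta$ be a zero of $P'$ with $|\eta|\neq1$, and put
$$v_\eta(z)=(1-|\eta|^2)\,\frac{(1-\eta)(z-1)}{z-\eta}.$$
On $\partial\D\setminus\{1\}$ we have
$$\Re\frac1{v_\eta(z)}=\frac{1}{1-|\eta|^2}\,\Re\Bigl(\frac1{1-\eta}+\frac1{z-1}\Bigr)=\frac1{2|1-\eta|^2}>0 .$$
The function $v=v_\eta+v_{\bar\eta}$ thus contradicts $(*)$ unless $\eta$ is a real zero of $Q$. It also does so if $\eta=0$ is a zero of $Q$ of order $l$, because then $P'$ vanishes there to order $l$. We conclude that $Q(0)=P'(0)\ne0$, and that each zero of $P'$ is a real zero of $Q$ or lies on $\partial\D\setminus\{1\}$.

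By \eqref{real}, $Q$ has at least $T$ real zeros, so $P-1=zQ$ has at least two distinct real zeros. By Rolle's theorem, each gap between consecutive ones contains a zero of $P'$, and this zero can only be $-1$. Hence there is just one gap. That is, $Q$ has exactly one distinct real zero $\omega$, and $\omega<-1$. Its order $l$ satisfies $l\ge T$ and $l\equiv T\pmod 2$.

Suppose that $l\ge T+2$. Replace (c) by the linear requirement that $(z-\omega)^T$ divide $\widetilde Q$. This still ensures $\widetilde Q\in\mathcal Q$, and it lowers the number of conditions. So $(*)$ holds with the last condition of \eqref{tangent} replaced by $\operatorname{ord}_\omega W\ge T$. But $v_\omega P'$ vanishes at $\omega$ to order $l-2\ge T$, a contradiction. Thus $l=T$.

The other $2h+1$ zeros of the real polynomial $P'$ lie on $\partial\D\setminus\{1\}$. This gives \eqref{form} with $b=-1/\omega$.
\end{proof}

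The polynomial $P_*$ corresponds to $\gamma_1=\cdots=\gamma_h=1$. Lowering the $\gamma_i$ makes the product in \eqref{form} smaller on $(0,1]$, but it may allow a larger $b$. We show that this exchange never pays.

\begin{lem}\label{compare}
Let $P$ satisfy \eqref{form} with $b\in(0,1)$ and $\gamma_i\in(-1,1]$. Suppose that $P(0)=P(-1/b)=1$ and $P(-1)\ge0$. Then $P(1)\le P_*(1)$, with equality only if $P=P_*$.
\end{lem}

\begin{proof}
Put $E(t)=\prod_i(1+2\gamma_it+t^2)$, $\beta=1/\xi$, and
\begin{align*}
I&=\int_0^1(1+bt)^{T-1}(1+t)E(t)\,dt,\\
D&=\int_0^1(1-bt)^{T-1}(1-t)E(-t)\,dt .
\end{align*}
Let $I_*$ and $D_*$ be these integrals for $b=\beta$ and $E(t)=(1+t)^{2h}$. Since $P(-1)=1-P'(0)D\ge0$, we have
$$P(1)-1=P'(0)I\le I/D,\qquad P_*(1)-1=I_*/D_* .$$
With $\sigma=1/b$, the condition $P(-\sigma)=1$ reads
\begin{equation}\label{balance}
\int_0^\sigma(\sigma-t)^{T-1}(1-t)E(-t)\,dt=0
\end{equation}
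(we may assume $P'(0)\ne0$, as otherwise $P\equiv1$).

If $E(t)=(1+t)^{2h}$, as is automatic when $N=2$, then \eqref{balance} gives $b=\beta$. The inequality follows, and equality forces $P(-1)=0$ and so $P=P_*$. From now on we assume that some $\gamma_i<1$, and we prove $I/D<I_*/D_*$. Note that now $N\ge4$, so $h\ge T$.

Let $\gamma$ be the arithmetic mean of the $\gamma_i$, and put $\psi(t)=1-2\gamma t+t^2$. For $t\geq0$, the bounds $\gamma_i\le1$ and the inequality of arithmetic and geometric means give
\begin{equation}\label{amgm}
(1-t)^{2h}\le E(-t)\le\psi(t)^h,\qquad E(t)\le(1+2\gamma t+t^2)^h .
\end{equation}
If $b\le\beta$, then $I<I_*$ and $D\ge D_*$, and we are done. So let $\delta=b-\beta\in(0,1)$.

\emph{Step 1: $b\gamma\le\beta$.} We may assume $\gamma>0$. Set
$$J(t)=(2h+2)\int_0^t(1-s)E(-s)\,ds,\qquad J_*(t)=1-(1-t)^{2h+2}.$$
On $[0,1]$ we have $J\ge J_*\ge1-\psi^{h+1}$. For $t\ge1$,
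$$J'(t)\ge-(2h+2)(t-\gamma)\psi(t)^h=-(\psi^{h+1})'(t).$$
Hence $J\ge1-\psi^{h+1}$ on all of $[0,\infty)$. Now $\psi(t)=(1-\gamma^2)+\gamma^2(1-t/\gamma)^2$, so by convexity $\psi(t)^{h+1}\le1-\gamma^2+\gamma^2(1-t/\gamma)^{2h+2}$. Thus
$$J(t)\ge\gamma^2J_*(t/\gamma),\qquad t\ge0 .$$
If $T\ge2$, integration by parts in \eqref{balance} and \eqref{g} gives
$$0=(T-1)\int_0^\sigma(\sigma-t)^{T-2}J(t)\,dt\ge(2h+2)\,\gamma^{T+1}g(\sigma/\gamma).$$
If $T=1$, the same conclusion follows from $0=J(\sigma)\ge\gamma^2J_*(\sigma/\gamma)$. By \eqref{sign} we get $\sigma/\gamma\ge\xi$, as claimed.

\emph{Step 2: the numerator.} For $0\le t\le1$,
$$(1+b\gamma t)(1+t)^2-(1+bt)(1+2\gamma t+t^2)=(1-\gamma)\,t\,\bigl(2-b(1+t^2)\bigr)\ge0 .$$
Together with \eqref{amgm}, Step 1, and $h\ge T$, this yields
$$E(t)\le(1+t)^{2h}\Bigl(\frac{1+\beta t}{1+bt}\Bigr)^h\le(1+t)^{2h}\Bigl(\frac{1+\beta t}{1+bt}\Bigr)^T .$$
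Since $(1+\beta t)/(1+bt)\le1-\delta t/(1+t)$, we obtain
$$I\le\int_0^1(1+t)^{2h+1}(1+\beta t)^{T-1}\Bigl(1-\frac{\delta t}{1+t}\Bigr)dt .$$
The functions $(1+\beta t)^{T-1}$ and $t/(1+t)$ are both nondecreasing. Chebyshev's integral inequality with the weight $(1+t)^{2h+1}$ therefore gives
$$\frac{I_*-I}{\delta I_*}\ge\frac{\int_0^1t(1+t)^{2h}dt}{\int_0^1(1+t)^{2h+1}dt}=1-\frac{(2h+2)(2^{2h+1}-1)}{(2h+1)(2^{2h+2}-1)}\ge\frac h{2h+1}.$$

\emph{Step 3: the denominator.} For $0\le t<1$, Bernoulli's inequality gives
$$\Bigl(\frac{1-bt}{1-\beta t}\Bigr)^{T-1}\ge1-\frac{(T-1)\delta t}{1-\beta t}\ge1-\frac{(T-1)\delta t}{1-t}.$$
By \eqref{amgm},
$$D\ge\int_0^1(1-t)^{2h+1}(1-\beta t)^{T-1}\Bigl(1-\frac{(T-1)\delta t}{1-t}\Bigr)dt .$$
Here $(1-\beta t)^{T-1}$ is nonincreasing and $t/(1-t)$ is increasing. Chebyshev's inequality with the weight $(1-t)^{2h+1}$ gives
$$\frac{D_*-D}{D_*}\le(T-1)\delta\,\frac{\int_0^1t(1-t)^{2h}dt}{\int_0^1(1-t)^{2h+1}dt}=\frac{(T-1)\delta}{2h+1}.$$

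Combining Steps 2 and 3, and recalling that $T-1<h$, we find
$$\frac ID\le\frac{I_*}{D_*}\cdot\frac{2h+1-h\delta}{2h+1-(T-1)\delta}<\frac{I_*}{D_*},$$
which completes the proof.
\end{proof}

\begin{thm}\label{extremal}
Let $N\ge2$ and $T\ge1$. Every $P\in\mathcal K$ satisfies $P(1)\le1+M(N,T)$, with equality if and only if $P=P_*$.
\end{thm}

\begin{proof}
The odd case was noted above. In the even case let $P$ be extremal. It has no zero in $(-1,0]$, so $P(-1)\ge0$. By Lemma \ref{structure} it satisfies the hypotheses of Lemma \ref{compare}, and by Lemma \ref{member} we have $P(1)\ge P_*(1)$. Hence $P=P_*$.
\end{proof}

\section{Stabilization of $T$-cycles}

\begin{thm}\label{main}
Let $N\ge2$, and let $\mu$ be the multiplier of a $T$-cycle of $f\in C^1(\R)$. Some DFC \eqref{gen} of depth $N$ stabilizes the cycle if and only if
$$-M(N,T)<\mu<1 .$$
In that case one may use \eqref{mix}, either with $T$-periodic coefficients determined by $N$, $T$, and $\mu$, or with coefficients that are polynomials in $x(k)$. If $\mu\notin[-M(N,T),1]$, every DFC of depth $N$ leaves an eigenvalue of modulus greater than $1$.
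\end{thm}

\begin{proof}
Write $M=M(N,T)$, and let $P$ be the polynomial of Lemma \ref{char} for a given control. If $\mu>1$, then $P(1)<0$, so $P$ vanishes in $(0,1)$. If $\mu<-M$, then $P$ vanishes in $\D$ by Theorem \ref{extremal}. If $\mu=1$, then $P(1)=0$. If $\mu=-M$, then either $P$ vanishes in $\D$, or $P=P_*$ and $P(-1)=0$.

Now let $-M<\mu<1$. If $\mu\ge0$ we take $u=0$. Otherwise there is $r\in(0,1)$ with $P_*(r)=1-\mu$. The polynomial $P_*(rz)$ has the form $1+zQ$ with $Q\in\mathcal Q$, and it has no zero in $\overline\D$. Lemma \ref{char} provides the control.
\end{proof}

For $N=2$ we have $g(s)=s^T(T+1-s)/(T(T+1))$. Hence $\xi=T+1$ and
\begin{equation}\label{two}
P_*(z)=1+z\Bigl(\frac{z+T+1}{T}\Bigr)^T,\qquad M(2,T)=\Bigl(1+\frac2T\Bigr)^T .
\end{equation}
As an illustration, every cycle of period $T\ge2$ of the logistic map $4x(1-x)$ has multiplier $\pm2^T$. No DFC of depth two stabilizes any of them. Each of those with negative multiplier, whatever its period, is stabilized by a DFC of depth three.

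We can now say when the control of \cite{dhks} is the best of its depth.

\begin{cor}
The control \eqref{mix} with constant coefficients, chosen in terms of $\mu$, stabilizes $T$-cycles with every multiplier $\mu\in(-M(N,T),1)$ if and only if $T=1$ or $N=2$.
\end{cor}

\begin{proof}
Constant coefficients give $Q=-\mu\alpha^T$, where $\alpha(z)=\sum_ja_jz^{j-1}$. If $T=1$ or $N=2$, the polynomials $(P_*(rz)-1)/z$ used above have this form.

Let $T\ge2$ and $N\ge3$, and suppose that constant coefficients succeed along a sequence $\mu\to-M(N,T)$. By compactness of $\mathcal K$ and Theorem \ref{extremal}, the polynomials $-\mu\alpha^T$ converge to $Q_*=(P_*-1)/z$. By Hurwitz's theorem, $Q_*$ then has no simple zero. But a multiple zero of $Q_*$ is a zero of $P_*'$ other than $-1$. For odd $N$ there is no such point. For even $N$ the only one is $-\xi$, which accounts for just $T$ of the $(N-1)T$ zeros of $Q_*$. In both cases we have a contradiction.
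\end{proof}

For long cycles the natural quantity is the expansion per step, $|\mu|^{1/T}$.

\begin{cor}
The limit $\Gamma_N=\lim_{T\to\infty}M(N,T)^{1/T}$ exists. We have $\Gamma_2=1$, and $\Gamma_N=2^{N-1}$ for odd $N$. For even $N\ge4$,
$$\Gamma_N=2^{N-2}\,\frac{1+2y_N}{1+y_N},$$
where $y_N$ is the positive root of $y^{N-2}(1+y)=(N-2)^{N-2}/(N-1)^{N-1}$. In particular $y_4=1/3$ and $\Gamma_4=5$.
\end{cor}

\begin{proof}
Only even $N\ge4$ needs an argument. Put $y=1/(\xi-1)$ and $A(r)=\int_0^rs^{2h+1}(1+ys)^{T-1}ds$. Then $1+M(N,T)=A(2)/A(1)$. The equation $g(\xi)=0$ becomes $y^{2h+2}A(1)=B(2h+2,T)$, where $B$ is the beta function. Since $(s/r)(1+yr)\le1+ys\le1+yr$ for $0\le s\le r$, we have
$$\frac1n\le\frac{A(r)}{r^{2h+2}(1+yr)^{T-1}}\le1 .$$
Taking $r=1$ and using Stirling's formula, we get
$$\bigl(y^{2h+2}(1+y)^{T-1}\bigr)^{1/T}\longrightarrow\frac{(N-2)^{N-2}}{(N-1)^{N-1}}.$$
The left side is increasing in $y$, and for fixed $y$ it tends to $y^{N-2}(1+y)$. Hence $y\to y_N$. The bounds for $A(1)$ and $A(2)$ now give the formula.
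\end{proof}

\section{Stabilization with a constant gain}

The control \eqref{pyr} has depth two, so it is subject to the bound \eqref{two}. For even periods it loses slightly more.

\begin{thm}
Let $S$ be the largest odd integer not exceeding $T$. If \eqref{pyr} stabilizes a $T$-cycle of $f\in C^1(\R)$, then
$$-\Bigl(1+\frac2S\Bigr)^S<\mu<1 .$$
Conversely, each number in this interval is the multiplier of a $T$-cycle of some polynomial $f$ that is stabilized by \eqref{pyr} for some $K$.
\end{thm}

\begin{proof}
For $\mu<0$ the polynomial of Lemma \ref{char} is $1+F$, where
$$F(z)=|\mu|\,z\prod_{i=0}^{T-1}w_i(z),\qquad w_i(z)=1+c_i(1-z),\qquad c_i=K/\mu_i .$$

By Theorem \ref{main}, it suffices to prove the first assertion when $T$ is even, $\mu<0$, and $K\ne0$. Then both signs occur among the $c_i$, and $F\ne-1$ on $\overline\D$. These properties survive a small change of the $c_i$, so we may assume that the zeros of $F$ are simple.

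Let $\omega$ be the largest zero of $F$ in $[0,1)$, so that $F'(\omega)>0$. By continuity of the roots of a polynomial \cite[Ch.~II, \S5.2]{kato}, there is a continuous path $z(s)$, $0\le s\le1$, with $z(0)=\omega$ and $F(z(s))=-s$. Replacing $z(s)$ by $\Re z(s)+i|\Im z(s)|$, we may assume that $\Im z(s)\ge0$. The path first meets $\partial\D$ at a time $s_0\in(0,1)$ and at a point $z_0=e^{it}$ with $0<t\le\pi$.

On the closed upper half disc with the zeros of $F$ removed, $w_i$ has a continuous argument $\phi_i$. It lies in $[0,\pi]$ if $c_i<0$, and in $(-\pi/2,0]$ if $c_i>0$. Take $\arg z\in[0,\pi]$. For $0<s\le s_0$, the sum $\arg z+\sum_i\phi_i$ at $z(s)$ is an odd multiple of $\pi$, so it is constant. For small $s$ the point $z(s)$ is real and just to the left of $\omega$, where the sum equals $\pi$. Hence $\sum_i\phi_i(z_0)=\pi-t$.

We claim that there are real numbers $y_i$ with
\begin{equation}\label{yi}
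0<\frac1{|w_i(z_0)|}\le1+y_i,\qquad c_iy_i\le0,\qquad\sum_iy_i\le2 .
\end{equation}

Suppose first that $t<\pi$, and put $\tau=\tan(t/2)$. The number $w_i(z_0)/(1-z_0)$ has the same imaginary part as $1/(1-z_0)$, whose real and imaginary parts are $1/2$ and $1/(2\tau)$. This gives $1/|w_i|=\cos\phi_i+\tau\sin\phi_i$ at $z_0$. The sinusoid $\cos\phi+\tau\sin\phi$ is positive at $0$ and at $\phi_i$, and $|\phi_i|\le\pi$. So it is positive, and therefore concave, between these points. It follows that $1/|w_i|\le1+\tau\phi_i$. We take $y_i=\tau\phi_i$, and note that $\sum_iy_i=(\pi-t)\tan(t/2)\le2$.

Suppose next that $t=\pi$. Each $\phi_i(-1)$ is $0$ or $\pi$ and their sum is $0$, so all the $w_i(-1)$ are positive. We take $y_i=1/w_i(-1)-1$, so that
$$\frac{F'(-1)}{F(-1)}=-1+\frac12\sum_iy_i .$$
If $F'(-1)$ were negative, the local inverse of $F$ would give $z(s)<-1$ for $s$ slightly less than $s_0$, which is impossible. So $F'(-1)\ge0>F(-1)$, and \eqref{yi} holds in this case too.

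Choose indices $i,j$ with $c_ic_j<0$. Then $(1+y_i)(1+y_j)\le1+y_i+y_j$. Merging these two factors and applying the inequality of the means to the resulting $T-1=S$ factors, we obtain
$$|\mu|=s_0\prod_i\frac1{|w_i(z_0)|}<\Bigl(1+\frac2S\Bigr)^S .$$

For the converse, Hermite interpolation gives a polynomial $f$ with a $T$-cycle having any prescribed derivatives $\mu_i$. If $0\le\mu<1$ we take $K=0$. Let $-(1+2/S)^S<\mu<0$. By \eqref{two} for the period $S$, a suitable dilation $P_*(rz)$ equals $1+|\mu|z(1+c(1-z))^S$ for some real $c$ and has no zero in $\overline\D$. If $T=S$, take all $\mu_i=-|\mu|^{1/T}$ and $K=c\mu_0$. If $T=S+1$, take $\mu_1=\cdots=\mu_S=-\epsilon$, $\mu_0=|\mu|\epsilon^{-S}$, and $K=-c\epsilon$. The additional factor $w_0$ tends to $1$ uniformly on $\overline\D$ as $\epsilon\to0^+$, so the cycle is stabilized for small $\epsilon$.
\end{proof}

\section{Conclusions and Future Directions}

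For a scalar map and a $T$-cycle with multiplier $\mu\le-1$, the least depth of a stabilizing DFC is the least $N\geq 2$ with $M(N,T)>|\mu|$. This answers the question of \cite{dhks} within the full class \eqref{gen}. For the constant coefficient control \eqref{mix} it is in general only a lower bound.

The loss at even depth has a single source: a real polynomial of odd degree has a real zero. For maps of $\R^m$ the $q_i$ become matrix polynomials, and the determinant of a real $m\times m$ matrix polynomial of degree $N-1$ need not have a real zero when $m$ is even. This suggests the following.

\medskip
\noindent{\bf Problem:} For maps of $\R^m$ with $m\ge2$, which monodromy matrices of $T$-cycles can be stabilized by a DFC of depth $N$? Does a parity effect remain when $m$ is odd?

\end{document}
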